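# Intersectional Fairness in Streaming Submodular Maximization: Algorithms and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair summary of a dataset contains neither too few nor too many members of each protected group. Efficient streaming algorithms for this task assume that the groups are disjoint, but groups defined by gender, age and race overlap. We ask: *does overlap reduce the utility that a streaming algorithm can guarantee?*

For monotone submodular objectives it does not. Given $C$ arbitrary groups and a size limit $k$, we obtain a deterministic one-pass $(1/2-\epsilon)$-approximation that meets every lower and upper bound exactly and uses $2^{\mathrm{poly}(C/\epsilon)}k^{1+o(1)}$ memory. With $P$ passes the ratio is $1-(P/(P+1))^P-\epsilon$. The one-pass ratio and the limit $1-1/e$ are optimal even without fairness constraints, and memory exponential in $C$ is necessary. The main tool is an approximate duality theorem for integer programs with few constraints. For non-monotone objectives, we show that additional passes do not remove the excess-ratio barrier of El Halabi et al.

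## 1 Introduction

Summaries produced by algorithms are increasingly required to represent protected groups in prescribed proportions. Such requirements usually concern several attributes at once: a panel balanced by gender may still exclude older people.

El Halabi, Mitrović, Norouzi-Fard, Tardos and Tarnawski [10] introduced fairness constraints into streaming submodular maximization. In their model, the elements of a set $V$ arrive one at a time. We must choose at most $k$ of them, including between $\ell_c$ and $u_c$ from each group $V_c$, so as to maximize a submodular function $f$. They observed that if the groups $V_1,\dots,V_C$ are *disjoint*, then the subsets of feasible solutions form a matroid.

For monotone $f$, this gives the ratio $1/2-\epsilon$ with $k^{O(k)}$ memory [10, 17], and the ratio $0.3178$ with memory nearly linear in $k$ [11]. The first ratio is optimal already for a cardinality constraint [12]. The second is optimal for $k\,\mathrm{polylog}\,|V|$ memory when the number of groups is unrestricted [16].

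When groups overlap, the matroid structure is lost and even feasibility is NP-hard [4]. The direct remedy is to treat the $2^C$ possible membership patterns as disjoint groups, and to guess how many elements the optimum takes from each. This takes up to $(k+1)^{2^C}$ guesses. Even two guesses per pattern would give a doubly exponential bound.

### 1.1 Our contribution

We replace the reduction to matroids by a method based on prices. It makes no assumption on how the groups intersect.

**The monotone case.** Let $\rho_P=1-(P/(P+1))^P$. Our main result, Theorem 4.1, is a deterministic $P$-pass $(\rho_P-\epsilon)$-approximation that violates no constraint and uses $2^{\mathrm{poly}(C/\epsilon)}k^{1+o(1)}$ memory.

- The ratio $\rho_1=1/2$ is optimal for one pass [12], and the limit $1-1/e$ is optimal for any constant number of passes [20]. For every $P$, we match the ratio obtained in [21] for a cardinality constraint alone.
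- For fixed $\epsilon$, the memory remains $k^{1+o(1)}$ with up to $(\log k)^{\Omega(1)}$ overlapping groups.
- Any positive ratio requires $\Omega(2^C/P)$ bits (Theorem 4.4), so the exponent is optimal up to a polynomial.

To our knowledge, no constant ratio was previously known for this problem with memory polynomial in $k$ and singly exponential in $C$.

**The non-monotone case.** For disjoint groups, [10] showed that one pass with sublinear memory cannot beat the *excess ratio* $q=1-\max_c\ell_c/|V_c|$. We show that even polynomially many passes in $k$ cannot beat $\min\{q,1/2\}$ with memory polynomial in $k$. With two overlapping groups, one pass achieves no positive ratio, even when $q$ is close to $1$. These results are in Section 5.

### 1.2 Additional related work

Celis, Huang and Vishnoi [4] studied overlapping groups offline. They achieve $1-1/e$ when $C$ is constant, and nearly this ratio for general $C$ when the bounds may be violated. Inamdar [18] achieves $1-1/e-\epsilon$ with exact bounds on several attributes, in time exponential in $k$. With an unbounded number of groups, two attributes already encode bipartite perfect matchings, for which only logarithmic ratios are known [6].

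In streams, El Halabi et al. [9] combine disjoint groups with one additional matroid, and reach $1/2$ with memory exponential in $k$. For $d$ knapsack constraints, Yu, Xu and Cui [25] obtain the one-pass ratio $1/(1+2d)-\epsilon$. The ratio $1/2-\epsilon$ was recently reached for $d=1$ [16].

We use several existing ideas:

- backup elements [10], weights recorded on arrival [5], and thresholds with lazy guessing of the optimum [3, 21];
- branching on an element that resembles an optimal one [17], and replacing each optimal element by a random one of several substitutes (compare [18]);
- multiplicative weights [13], which have also been used to learn dual prices in online allocation [1];
- the pigeonhole argument of Eisenbrand and Shmonin [7], absorbers [23], and an energy increment as in weak regularity [14].

## 2 Preliminaries

Let $|V|=n$, and let $f:2^V\to\mathbb R_{\ge0}$ be submodular with $f(\emptyset)=0$. We write $f(X\mid Y)=f(X\cup Y)-f(Y)$ and $x^+=\max\{x,0\}$. In Sections 3 and 4, $f$ is monotone.

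Elements arrive in adversarial order and reveal their groups on arrival. An algorithm may query $f$ on sets of stored elements. A word of memory holds an element or a number, and arithmetic has unit cost.

**Fair submodular maximization.** The groups $V_1,\dots,V_C\subseteq V$ are arbitrary. The feasible sets are
$$\mathcal F=\{S\subseteq V:\ |S|\le k,\ \ \ell_c\le|S\cap V_c|\le u_c\text{ for all }c\}.$$
We assume $\mathcal F\neq\emptyset$ and write $\mathrm{OPT}=\max_{S\in\mathcal F}f(S)$.

**Types.** The *type* of an element $e$ is the vector $a_e=(1,\mathbf 1[e\in V_1],\dots,\mathbf 1[e\in V_C])$. There are $T=2^C$ possible types, and $n_t$ denotes the number of elements of type $t$. Whether $S$ is feasible depends only on $a(S)=\sum_{e\in S}a_e$. For a function $p$ on types, we write $p_e=p(a_e)$ and $p(S)=\sum_{e\in S}p_e$.

A *signed sum* is a linear combination with coefficients in $\{-1,0,1\}$. A set of types is *dissociated* if none of its nontrivial signed sums is zero. Let $h$ be the least positive integer with $2^{h+1}>(h+2)^{C+1}$, so that $h=O(C\log(C+1))$.

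**Observation 2.1.** *Every list of $h+1$ types has a nontrivial signed sum equal to zero. In particular, dissociated sets have size at most $h$.*

Indeed, the $2^{h+1}$ sublists have at most $(h+2)^{C+1}$ different sums.

## 3 Warm-up: A Single Price Function

Let $O$ be an optimal solution. For weights $w$ on elements and prices $p$ on types, consider
$$\operatorname{dual}(p)=p(O)+\sum_{e\in V}(w_e-p_e)^+ .$$
By linear programming duality, its minimum over all *linear* functions $p$ is the largest weight of a fractional set whose types sum to $a(O)$. It is easy to make this quantity large for one given $p$.

**Fact 3.1.** *Fix $p\ge0$. In one pass, add $e$ to a set $S$ whenever $f(e\mid S)\ge2p_e$, and record this marginal gain as $w_e$. Give all other elements weight zero. Then $\operatorname{dual}(p)\ge\mathrm{OPT}/2$.*

*Proof.* We have $\mathrm{OPT}\le f(S)+\sum_{o\in O\setminus S}f(o\mid S)\le w(V)+2p(O)$. Also, $(w_e-p_e)^+\ge w_e/2$ for every $e$. $\square$

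Submodularity gives $f(Z)\ge w(Z)$ for every $Z\subseteq V$. So it would suffice to find a feasible set of weight about $\mathrm{OPT}/2$. There are two obstacles.

First, $\operatorname{dual}(p)$ must be large for *all* prices, while the weights depend on the price that we used. We will change the thresholds during the stream, following a no-regret learner whose experts are price functions. The learner needs to know $O$. However, it changes the thresholds so rarely that the algorithm can try every possible sequence of changes.

Second, linear prices only certify fractional solutions. General proximity bounds [8] allow the integer optimum to differ from the fractional one in exponentially many elements, which is too many for us. We will instead construct a small family of nonlinear prices that certifies integer solutions.

## 4 Monotone Streaming Algorithm

**Theorem 4.1 (Streaming monotone).** *For every $P\ge1$ and $\epsilon>0$, there is a deterministic $P$-pass algorithm for monotone submodular maximization with $C$ overlapping groups that returns $S\in\mathcal F$ with*
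$$f(S)\ge\Big(1-\Big(\frac P{P+1}\Big)^P-\epsilon\Big)\mathrm{OPT}.$$
*While reading the stream, it uses $2^{\mathrm{poly}(C/\epsilon)}k^{1+o(1)}$ words and makes $2^{\mathrm{poly}(C/\epsilon)}k^{o(1)}$ oracle calls per element. After the last pass it takes $2^{\mathrm{poly}(C/\epsilon)}\mathrm{poly}(k)$ time.*

We prove the ratio $\rho_P-O(\epsilon)$, which suffices after rescaling $\epsilon$. Assume that $1/\epsilon\ge100$ is an integer. Since $1-1/e-1/P\le\rho_P\le1-1/e$, we may also assume $P\le1/\epsilon$. Set
$$\eta=\frac{\epsilon}{3(h+1)^2},\qquad \gamma=\frac{\epsilon}{4h^6},\qquad r=\eta^{-2},\qquad L=1+\lceil\log_{1+\epsilon}(k/\epsilon)\rceil,$$
$$\Lambda=\lceil2hr\ln(TL+1)\rceil,\qquad \delta=\min\Big\{\frac{\eta\gamma}{h},\frac{\epsilon^2}{3\Lambda}\Big\}.$$
Both $\Lambda$ and $1/\delta$ are at most $\mathrm{poly}(C/\epsilon)\log\log k$, where we read $\log\log k$ as $1$ for small $k$.

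### 4.1 Prices and thresholds

The *levels* are the numbers $\delta,\ \delta/(1+\epsilon),\ \delta/(1+\epsilon)^2,\dots$, ending with the first one that is at most $\epsilon/k$. There are at most $L$ of them.

Let $D$ be a dissociated set. If a type $t$ is a signed sum of $D$, fix one such sum and let $\varphi_D(t)\in\{-1,0,1\}^D$ be its coefficient vector. Otherwise, let $\varphi_D(t)=0$.

**Definition 4.2.** Choose dissociated sets $D_1,\dots,D_r$, possibly empty, and vectors $\mu_i\in\mathbb R^{D_i}$. They define a *price function* $p$, where $p(t)$ is the smallest level that is at least
$$\min\Big\{\delta,\ \sum_{i=1}^r\langle\mu_i,\varphi_{D_i}(t)\rangle\Big\}.$$
Let $\Theta$ be the set of all price functions.

The family $\Theta$ depends only on $C$, $k$ and $\epsilon$. Nevertheless, it certifies exact integer solutions for every instance with small weights.

**Theorem 4.3 (Integer duality).** *We have $|\Theta|\le e^\Lambda$, and $\Theta$ can be listed in time $2^{O(\Lambda)}$. Moreover, let $O\subseteq U\subseteq V$ with $|O|\le k$, and let $w:U\to[0,\delta]$ satisfy $w(U)\le1$. Then there are $p\in\Theta$ and $Z\subseteq U$ with $a(Z)=a(O)$ and*
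$$w(Z)\ \ge\ p(O)+\sum_{e\in U}(w_e-p_e)^+-7\epsilon .$$

The proof is in Appendix A.

We obtain thresholds from short lists of prices. For pass $j$, put $\beta_j=(P/(P+1))^{P-j+1}$. Summing a geometric series gives
$$1-\beta_j=\frac1P\sum_{i=j}^P\beta_i,\qquad 1-\beta_1=\rho_P. \tag{1}$$
Let $s=\lceil\epsilon^{-2}\ln(4TL)\rceil$. Each tuple $(p^1,\dots,p^s)\in\Theta^s$ defines a *threshold function for pass $j$*:
$$\theta(t)=(1+\epsilon)\cdot\max\Big\{\text{levels }\lambda:\ \frac1s\sum_{i=1}^s\min\{p^i(t)/\lambda,1\}\ge\beta_j\Big\}.$$
The lowest level always qualifies. When $P=1$ and all $p^i$ equal $p$, this is the threshold $2p$ of Fact 3.1, up to rounding and truncation.

### 4.2 The algorithm

The algorithm runs many *branches*, each of which follows a short *program*. For now, suppose that $f$ is scaled so that $1/4<\mathrm{OPT}\le1/2$. Put $N=1/(\epsilon^2\delta)$ and $\zeta=\epsilon/(3N)$.

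A program specifies:

- at most $N$ *slots*, where slot $i$ has a type $t_i$;
- a subset of the slot types, called *ignored*;
- for each pass, a list of at most $3N$ instructions.

Slots will stand for the unusually valuable elements of the optimum.

**State of a branch.** A branch keeps a list of *entries*. An entry consists of an element and a random event on which the entry is *active*. Let $R$ be the random set of elements of active entries, and put
$$\Phi=\mathbb E f(R),\qquad \operatorname{gain}(e)=\mathbb E f(e\mid R).$$
The *weight* of an entry is the increase in $\Phi$ when it is appended. Each slot $i$ has an independent uniform variable $\sigma_i\in\{1,\dots,P\}$. Nothing is ever sampled: the branch computes expectations by enumerating all outcomes.

**Instructions.** In pass $j$ there are two kinds of instruction. In both, $b\in[0,1]$ is a multiple of $\zeta$.

- $\mathrm{Scan}(\theta,b)$, where $\theta$ is a threshold function for pass $j$. While the entries made by this instruction have total weight less than $b$, read the next element $e$. Skip $e$ if its type is ignored or it already has an ordinary entry. Otherwise let $w=\min\{\operatorname{gain}(e),\delta\}$. If $w\ge\theta(a_e)$, append an *ordinary entry* for $e$, active independently with probability $w/\operatorname{gain}(e)$. This entry has weight $w$.
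- $\mathrm{Match}(i,b)$, allowed at most once per slot in each pass. Read until an element $e$ of type $t_i$ with $\operatorname{gain}(e)\ge b$ appears. Append a *substitute entry* for $e$, active exactly when $\sigma_i=j$.

Instructions are executed in order until the list or the pass ends. A branch is discarded if $\Phi$ exceeds $1$.

**Guessing the scale.** In the first pass, let $g_t$ be the largest singleton value seen so far among elements of type $t$, including the current element. A number $\Gamma\in2^{\mathbb Z}$ is *live* if $\epsilon\Gamma/k\le g_t\le\Gamma$ for some $t$.

> **Algorithm 1: Overlap-Streaming**
>
> 1. In the first pass, store the first $k$ elements of every type as backups.
> 2. When $\Gamma$ becomes live, start one branch on $f/\Gamma$ for every program, beginning with the current element. Delete these branches if $\Gamma$ stops being live. Also keep one branch with the empty program. Surviving branches continue through all $P$ passes.
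> 3. For each branch, let $N_t$ be its number of slots of type $t$. Find a set $Z$ of ordinary entries and integers $y_t$ such that
> $$N_t+|\{e\in Z:a_e=t\}|\le y_t\le\min\{n_t,k\}\quad\text{for all }t,$$
> and such that taking $y_t$ elements of each type $t$ is feasible. Maximize the weight of $Z$, up to an additive $\epsilon$. Discard the branch if there is no solution.
> 4. For each value of $\sigma$, take the elements of $Z$ and of the active substitutes. Add backups until there are exactly $y_t$ elements of each type $t$.
> 5. Return the best set found.

Each slot has at most one active substitute, so every set formed in Step 4 is feasible. Appendix B constructs a program that achieves the claimed ratio and bounds the resources.

**General linear constraints.** The analysis of the passes uses the types only through their number $T$ and Observation 2.1. It therefore applies to a size limit $k$ together with any $C$ linear equations or inequalities with integer coefficients in $[-\Delta,\Delta]$. Here $T=(2\Delta+1)^C$ and $h=O(C\log(2C\Delta))$. The ratio is unchanged, the memory is $2^{\mathrm{poly}(C,\log\Delta,1/\epsilon)}k^{1+o(1)}$, and Step 3 takes a further factor $\Delta^{O(C^2)}$ in time.

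Finally, exponential dependence on $C$ cannot be avoided.

**Theorem 4.4 (Hardness monotone).** *Any $P$-pass algorithm that achieves a positive approximation ratio with probability $2/3$ requires $\Omega(2^C/P)$ bits. This holds even if $k=2$, $f$ is additive, and a feasible solution is known in advance.*

The proof is in Appendix C.1.

## 5 Non-monotone Streaming Case

For disjoint groups, a large excess ratio $q$ makes random backup elements nearly harmless [10]. With overlap, choosing one element can force the choice of another, however large the groups are.

Consider the following variant of the example in [10, Section 5]. Alice holds $A\subseteq[m]$. She streams a blue element for each $i\in A$, and $m$ dummy elements. Bob holds an index $i^*$ and streams one red element. The function $f$ counts blue elements, except that in the presence of the red element it counts only the blue element $i^*$. It is submodular, and its restriction to Alice's elements does not depend on $i^*$.

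Let $k=2$. Require exactly one element from the group of blue and dummy elements, and exactly one from the group of red and dummy elements. Then $q\ge1-1/m$, and $\mathrm{OPT}>0$ exactly when $i^*\in A$. By the lower bound for INDEX [19], any positive ratio in one pass needs $\Omega(n)$ bits.

In this example, and in the hard instance of [10], a second pass resolves the difficulty. In general, extra passes do not help, even for disjoint groups.

**Theorem 5.1 (Hardness non-monotone).** *Fix $q\in(0,1]$ and $\epsilon>0$. Suppose that a $P$-pass algorithm achieves the ratio $\min\{q,1/2\}+\epsilon$ with probability $2/3$ on instances with two disjoint groups and excess ratio at least $q$. Then it uses $\Omega(n/(P\log^2n))$ bits. This holds with $k=O(\log n)$ and unlimited computation. For $q=1$, it holds under a cardinality constraint alone.*

Under a cardinality constraint, one pass achieves $1/2-\epsilon$ with unlimited computation [2]. Thus the improvement with $P$ in Theorem 4.1 depends on monotonicity.

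The proof is in Appendix C.2. The hard function follows the construction that Rubinstein and Zhao [24] used to prove a $1/2$ barrier for one random-order pass. The reduction from multi-party disjointness follows McGregor and Vu [20].

## 6 Conclusion

For monotone objectives, exact fairness over arbitrary overlapping groups is compatible with the optimal streaming ratios. The memory is almost linear in the size of the summary and singly exponential in the number of groups. The polynomial in the exponent is large, so the algorithm is not practical as it stands. It remains open whether $2^{O(C)}k$ memory suffices for fixed $\epsilon$.

## A Integer Duality – Proofs

Fix $U$, $O$ and $w$ as in Theorem 4.3. Write
$$I=\max\{w(Z):Z\subseteq U,\ a(Z)=a(O)\},\qquad \|x\|_w=\sum_{e\in U}w_e|x_e|.$$
For a dissociated set $D$, define
$$\mathcal K_D=\Big\{x\in[0,1]^U:\ \sum_{e\in U}(x_e-\mathbf 1_O(e))\,\varphi_D(a_e)=0\Big\}.$$
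This polytope contains $\mathbf 1_O$.

### A.1 Rounding near a given point

**Lemma A.1.** *For every $x\in[0,1]^U$ there is a dissociated set $D$ such that every $x'\in\mathcal K_D$ with $\|x'-x\|_w\le\eta$ satisfies $\langle w,x'\rangle<I+4\epsilon$.*

*Proof.* Write $\operatorname{mass}(B)=\sum_{e\in B}w_ex_e$.

**Step 1: choosing $D$.** Start with $A=U\setminus O$ and repeat the following while possible. Find $e\in A$ and $B_e\subseteq A$ with $\operatorname{mass}(B_e)\le3\eta$ such that $a_e$ is not a signed sum of the types of at most $h$ elements of $A\setminus B_e$. Then delete $e$ from $A$. Note that necessarily $e\in B_e$.

We claim that the deleted elements have total mass $M\le3\eta h(h+1)\le\epsilon$. Suppose not, and draw $h+1$ deleted elements independently, with probabilities proportional to their masses. For an ordered pair of draws $(e,e')$, we have $\Pr[e'\in B_e]\le3\eta/M$. By a union bound, there is an outcome in which none of these events occurs. Its elements are distinct.

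By Observation 2.1, the types of these elements have a nontrivial signed sum equal to zero. Among the elements with a nonzero coefficient, let $e$ be the one deleted first. The others all belonged to $A\setminus B_e$ at that time, and $a_e$ is a signed sum of their types. This contradicts the choice of $B_e$ and proves the claim.

The final set $A$ has the following property.

> $(\star)$ For all $e\in A$ and all $B\subseteq A$ with $\operatorname{mass}(B)\le3\eta$, the type $a_e$ is a signed sum of the types of at most $h$ elements of $A\setminus B$.

Let $D$ be a maximal dissociated subset of $\{a_e:e\in A\}$. Let $E\subseteq U$ consist of the elements whose types are signed sums of $D$. Maximality gives $A\subseteq E$.

Now fix $x'$ as in the statement. For $e\in E$, put $\tau_e=-1$ if $e\in O$ and $\tau_e=1$ otherwise, and define
$$y_e=|x'_e-\mathbf 1_O(e)|,\qquad v_e=\tau_e\varphi_D(a_e).$$
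Since $x'\in\mathcal K_D$, we have $\sum_{e\in E}y_ev_e=0$. Every element outside $O\cup E$ was deleted above, so
$$w(O)+\sum_{e\in E}\tau_ew_ey_e\ \ge\ \langle w,x'\rangle-\sum_{e\notin O\cup E}w_ex'_e\ \ge\ \langle w,x'\rangle-\epsilon-\eta. \tag{2}$$

**Step 2: elements whose change can be compensated.** Consider the symmetric convex set
$$Y=\Big\{\sum_{e\in E}c_ey_ev_e:\ |c_e|\le1\text{ for all }e\Big\},$$
and let $B_0=\{e\in A:v_e\notin\gamma Y\}$. We show that $B_0$ has small mass.

Among the bases of $\operatorname{span}Y$ contained in $Y$, choose one of maximum volume. Let $\xi_i$ be its coordinate functionals; there are at most $h$ of them. By Cramer's rule, $|\xi_i|\le1$ on $Y$. Choosing the signs $c_e$ suitably gives
$$\sum_{e:\,y_e>0}y_e|\xi_i(v_e)|\le1\quad\text{for each }i.$$
If $y_e>0$ and $\sum_i|\xi_i(v_e)|\le\gamma$, then $v_e\in\gamma Y$ by convexity and symmetry. Hence $\sum_{e\in B_0}y_e\le h/\gamma$. Since $y_e=x'_e$ on $A$,
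$$\operatorname{mass}(B_0)\le\eta+\delta h/\gamma\le2\eta.$$

**Step 3: absorbers.** An *absorber* for $d\in D$ is a pair of disjoint sets $G^+,G^-\subseteq A\setminus B_0$ with
$$|G^+|+|G^-|\le h,\qquad a(G^+)-a(G^-)=d.$$
Choose $2h$ absorbers for each $d\in D$, all mutually disjoint. They use at most $2h^3$ elements, whose mass is at most $2h^3\delta\le\eta$. So $(\star)$ lets us choose them one at a time, avoiding $B_0$ and the elements already used. Let $G$ be the union of all these sets.

Our solution will contain exactly one side of every absorber. For each $d$, initially select $G^+$ in $h$ of its absorbers and $G^-$ in the other $h$. Let $z_e\in\{0,1\}$, for $e\in G$, indicate this selection. By switching sides later, we can add to the sum of types any vector $\sum_{d\in D}m_d\,d$ with integers $|m_d|\le h$.

**Step 4: rounding.** Every $e\in G$ has $v_e\in\gamma Y$. So there are numbers $c_e$ with $|c_e|\le|G|\gamma\le\epsilon$ and
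$$\sum_{e\in G}\big(z_e-(1-\epsilon)y_e\big)v_e=-\sum_{e\in E}c_ey_ev_e.$$
For $e\in E\setminus G$, put $y'_e=(1-\epsilon+c_e)y_e$, which lies in $[(1-2\epsilon)y_e,\,y_e]$. Using $\sum_{e\in E}y_ev_e=0$, we get
$$\sum_{e\in G}z_ev_e+\sum_{e\in E\setminus G}y'_ev_e=-\sum_{e\in G}c_ey_ev_e.$$
The right side has $\ell_\infty$-norm at most $|G|^2\gamma\le\epsilon<1$.

Next, maximize $\sum_{e\in E\setminus G}\tau_ew_ez_e$ over $z\in[0,1]^{E\setminus G}$, subject to
$$\sum_{e\in E\setminus G}z_ev_e=\sum_{e\in E\setminus G}y'_ev_e.$$
There are at most $h$ equations, so an optimal vertex has at most $h$ fractional coordinates. Set these coordinates to zero.

Now $z\in\{0,1\}^E$. The vector $m=\sum_{e\in E}z_ev_e\in\mathbb Z^D$ has $\|m\|_\infty<h+1$, and hence $\|m\|_\infty\le h$. The set $Z_0=O\,\triangle\,\{e:z_e=1\}$ satisfies
$$a(Z_0)-a(O)=\sum_{e\in E}z_e\tau_ea_e=\sum_{d\in D}m_d\,d.$$
Switching absorbers turns $Z_0$ into a set $Z$ with $a(Z)=a(O)$.

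It remains to compare $w(Z)$ with the left side of (2). The elements of $G$ lose at most $2h^3\delta\le\eta$. Replacing $y$ by $y'$ loses at most $2\epsilon$. The fractional coordinates lose at most $h\delta\le\eta$. Therefore
$$I\ge w(Z)\ge\langle w,x'\rangle-3\epsilon-3\eta>\langle w,x'\rangle-4\epsilon. \qquad\square$$

### A.2 Proof of Theorem 4.3

**Size of $\Theta$.** There are at most $(T+1)^{hr}$ choices of $D_1,\dots,D_r$. Given these, the price function is determined by which of at most $TL$ inequalities
$$\sum_i\langle\mu_i,\varphi_{D_i}(t)\rangle>\lambda$$
hold, where $t$ is a type and $\lambda$ is a level. These are linear inequalities in at most $hr$ variables. The standard bound for hyperplane arrangements gives at most $(TL+1)^{hr}$ patterns. Hence $|\Theta|\le e^\Lambda$. To list the patterns, add the inequalities one at a time and test each extension by linear programming.

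**Choosing the sets $D_i$.** Let
$$H_0=\{x\in[0,1]^U:\langle w,x\rangle\ge I+4\epsilon\},\qquad Q(x)=\sum_ew_ex_e^2.$$
While $H_i\ne\emptyset$, let $x^i$ minimize $Q$ on $H_i$. Obtain $D_{i+1}$ by applying Lemma A.1 to $x^i$, and put $H_{i+1}=H_i\cap\mathcal K_{D_{i+1}}$.

If $H_{i+1}\neq\emptyset$, the lemma forces $\|x^{i+1}-x^i\|_w>\eta$. First-order optimality of $x^i$ on the convex set $H_i$, followed by Cauchy–Schwarz and $w(U)\le1$, gives
$$Q(x^{i+1})-Q(x^i)\ge Q(x^{i+1}-x^i)\ge\|x^{i+1}-x^i\|_w^2>\eta^2.$$
Since $0\le Q\le1$ on $[0,1]^U$, some $H_i$ with $i\le r$ is empty. Take any remaining sets $D_{i+1},\dots,D_r$ to be empty.

**Duality.** The maximum of $\langle w,x\rangle$ over the nonempty polytope $\bigcap_i\mathcal K_{D_i}$ is less than $I+4\epsilon$. Dualizing its equations gives multipliers $\mu_i$ such that $p^\circ(t)=\sum_i\langle\mu_i,\varphi_{D_i}(t)\rangle$ satisfies
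$$p^\circ(O)+\sum_{e\in U}(w_e-p^\circ_e)^+<I+4\epsilon.$$
On the left side, an element of $O$ contributes $\max\{w_e,p_e^\circ\}$, and any other element contributes $(w_e-p_e^\circ)^+$. Neither increases if we clip $p^\circ$ to $[0,\delta]$. After clipping, $p^\circ(O)\le2$.

Rounding up to a level now yields some $p\in\Theta$. This does not increase the sum over $U$, and it increases the price of $O$ by at most $2\epsilon+k\cdot\epsilon/k=3\epsilon$. Take $Z$ to be a set attaining $I$. $\square$

## B Monotone Streaming – Proofs

### B.1 Thresholds for a distribution of prices

**Lemma B.1.** *For every distribution $\pi$ on $\Theta$ and every pass $j$, there is a threshold function $\theta$ for pass $j$ such that, for every type $t$,*
$$\mathbb E_{p\sim\pi}\min\{p(t),\theta(t)\}\ge(\beta_j-2\epsilon)\,\theta(t),$$
$$\mathbb E_{p\sim\pi}(w-p(t))^+\ge(1-\beta_j-\epsilon)\,w\qquad\text{whenever }\theta(t)\le w\le\delta .$$

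*Proof.* The function $\psi_t(x)=\mathbb E_\pi\min\{p(t)/x,1\}$ is nonincreasing in $x$. By Hoeffding's inequality and a union bound, some sample of $s$ prices estimates $\psi_t(\lambda)$ to within $\epsilon$ for all types $t$ and levels $\lambda$. Let $\theta$ be the threshold function of this sample, and write $\theta(t)=(1+\epsilon)\lambda$. Then
$$\mathbb E\min\{p(t),\theta(t)\}\ge\lambda\psi_t(\lambda)\ge(\beta_j-\epsilon)\lambda\ge(\beta_j-2\epsilon)\theta(t).$$

If $\theta(t)\le w\le\delta$, then $\theta(t)$ is a level larger than $\lambda$. The maximality of $\lambda$ gives $\psi_t(w)\le\psi_t(\theta(t))\le\beta_j+\epsilon$. Finally, $\mathbb E(w-p(t))^+=w(1-\psi_t(w))$. $\square$

### B.2 Constructing a good program

If $\mathrm{OPT}=0$, the empty program suffices. Otherwise fix an optimal set $O$, and choose $\Gamma\in2^{\mathbb Z}$ with $1/4<\mathrm{OPT}/\Gamma\le1/2$.

An element that has the same type as a member of $O$ belongs to some feasible set, so its singleton value is at most $\mathrm{OPT}$. Consider the first $o\in O$ to arrive with $f(\{o\})\ge\epsilon\Gamma/k$; it exists because $\mathrm{OPT}>\epsilon\Gamma$. From its arrival onward, $\Gamma$ is live. Hence the elements of $O$ that arrive before the final creation of the branches for $\Gamma$ have singleton values summing to at most $\epsilon\Gamma$. We say that these elements are *missed* in pass 1. From now on, we scale $f$ so that $\Gamma=1$.

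**Slots.** Order $O$ arbitrarily, and let $O_{<o}$ be the set of predecessors of $o$. Call $o$ *heavy* if $f(o\mid O_{<o})>\epsilon\delta$. There are at most $1/(\epsilon\delta)$ heavy elements. Call a type $t$ *scarce* if more than $\epsilon n_t$ elements of type $t$ are heavy.

An element of $O$ is *large* if it is heavy or its type is scarce, and *small* otherwise. There are at most $N$ large elements. The program has one slot for each of them, of the same type, and it ignores exactly the scarce types.

**Instructions.** We choose the instructions one at a time, using knowledge of $O$ and of the stream. Along the way, we assign *charges* to elements of $O$. Let $K_j$ be the total charge assigned so far in pass $j$.

At the start of a pass, all elements of $O$ that are not missed in this pass are *pending*. We maintain the invariant that the branch has not yet read any pending element in this pass. While some element is pending and $\Phi+K_j<\mathrm{OPT}$, we take one of two steps.

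*Match step: the first pending element $o$ in the stream is large.* Let $i$ be its slot, and let $b$ be $\operatorname{gain}(o)$ rounded down to a multiple of $\zeta$. Issue $\mathrm{Match}(i,b)$. The state does not change while this instruction searches, so it succeeds no later than at $o$. Charge $b$ to $o$, which stops being pending.

Let $e$ be the substitute found. Conditioning on $\sigma_i=j$ deactivates the earlier substitutes of slot $i$ and affects no other earlier entry. By submodularity, the weight of the new entry is
$$\tfrac1P\,\mathbb E[f(e\mid R)\mid\sigma_i=j]\ \ge\ \operatorname{gain}(e)/P\ \ge\ b/P. \tag{3}$$

*Scan step: the first pending element is small.* Suppose that this is the $m$-th Scan step, counting over all passes. Let $\theta$ be given by Lemma B.1 for the distribution $\pi_m$ defined below.

As a *trial*, simulate $\mathrm{Scan}(\theta,\infty)$ from the current state and position. Every pending element $o$ read in the trial stops being pending. It is charged $\theta(a_o)$ if it fails the threshold test, and is otherwise not charged. Stop the trial as soon as one of the following holds:

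1. the weights and charges of the trial sum to at least $\delta$;
2. the next element is pending and large;
3. the pass ends.

Let $b$ be the total weight of the trial, rounded down to a multiple of $\zeta$, and issue $\mathrm{Scan}(\theta,b)$. The real instruction executes an initial part of the trial, so the invariant is preserved. The trial entries that it omits have total weight less than $\zeta$.

For $p\in\Theta$, define the loss of this step as
$$\operatorname{loss}_m(p)=\sum_{e\text{ entered}}(w_e-p_e)^++\frac1P\sum_{o\text{ charged}}\min\{p_o,\theta(a_o)\}.$$
The first sum ranges over the entries of the real instruction, with weights $w_e$. The second ranges over the elements charged in the trial. One element adds at most $(1+\epsilon)\delta$ of weight or charge, so $0\le\operatorname{loss}_m(p)\le3\delta$. The distributions are those of multiplicative weights:
$$\pi_m(p)\ \propto\ \exp\Big(-\frac{\epsilon}{3\delta}\sum_{m'<m}\operatorname{loss}_{m'}(p)\Big).$$

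**The program is valid.** A pass has at most $N$ Match steps. A Scan step stopped by rule 1 raises $\Phi+K_j$ by at least $\delta-\zeta\ge\delta/2$, so there are at most $1/\delta+1$ such steps. Rule 2 is followed by a Match step for the element in question, or by the end of the list, so it applies at most $N$ times. Rule 3 applies at most once. Thus a pass has at most $3N$ instructions.

Every step starts with $\Phi<1/2$ and raises $\Phi$ by at most $\max\{2\delta,\mathrm{OPT}\}\le1/2$. Hence $\Phi\le1$ throughout, and the branch is not discarded.

### B.3 Progress in each pass

Let $\Phi_j$ be the value of $\Phi$ after pass $j$, with $\Phi_0=0$. From now on, $K_j$ denotes the final total charge of pass $j$.

**Lemma B.2.** *For every pass $j$, we have $\Phi_j+K_j\ge\mathrm{OPT}-3\epsilon$.*

*Proof.* If some element is still pending at the end, then $\Phi_j+K_j\ge\mathrm{OPT}$. So assume that none is.

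For a random set $R$ and $o\in O$, put $\operatorname{res}_R(o)=\mathbb Ef(o\mid R\cup O_{<o})$. These residuals do not increase as $R$ grows, and
$$\sum_{o\in O}\operatorname{res}_R(o)=\mathbb Ef(O\cup R)-\mathbb Ef(R). \tag{4}$$
At the end of pass $j$, this sum is at least $\mathrm{OPT}-\Phi_j$. We now bound it from above.

Missed elements contribute at most $\epsilon$. An element handled by a Match step contributes at most its charge plus $\zeta$.

Consider a Scan step. Let $R'$ be the random set after the trial, and let $R''\subseteq R'$ be the random set after the real instruction. By (4) and monotonicity,
$$\sum_{o\in O}\big(\operatorname{res}_{R''}(o)-\operatorname{res}_{R'}(o)\big)\le\mathbb Ef(R')-\mathbb Ef(R'')\le\zeta,$$
and every term on the left is nonnegative. So the elements that stop being pending in this step contribute at most $\zeta$ more than the sum of their residuals at $R'$.

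Each such element $o$ is small. Its type is not ignored, and $\operatorname{res}_{R'}(o)\le\epsilon\delta$. There are three cases.

- It failed the test. Then $\operatorname{res}_{R'}(o)\le\min\{\operatorname{gain}(o),\delta\}<\theta(a_o)$, where the gain is taken at the time of the test. Its residual is at most its charge.
- In the trial it has an ordinary entry, old or new, that is always active. Then its residual is zero.
- In the trial it has an ordinary entry of weight $\delta$. This entry is also real, because $\delta>\zeta$. There are at most $1/\delta$ such entries, so these elements contribute at most $\epsilon$ over the whole pass.

Summing gives $\mathrm{OPT}-\Phi_j\le K_j+3N\zeta+2\epsilon=K_j+3\epsilon$. $\square$

### B.4 The weight of a feasible set

Suppose that the $m$-th Scan step belongs to pass $j(m)$, enters total weight $W_m$, and assigns total charge $J_m$. Put
$$X=\sum_m\Big((1-\beta_{j(m)})W_m+\frac{\beta_{j(m)}}{P}J_m\Big).$$

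**Lemma B.3.** *For the good program, Step 3 finds a set $Z$ of weight at least $X-15\epsilon$.*

*Proof.* We have $\sum_mW_m\le1$. The Scan charges of one pass total at most $1/2+3\delta\le1$, so $\sum_mJ_m/P\le1$. Hence $X\le2$, and Lemma B.1 gives
$$\sum_m\mathbb E_{\pi_m}\operatorname{loss}_m\ge X-3\epsilon.$$

For $0\le x\le\epsilon$, we have $e^{-x}\le1-(1-\epsilon)x$. Applying this to each update of $\pi_m$ shows that, for every $p\in\Theta$,
$$\exp\Big(-\frac\epsilon{3\delta}\sum_m\operatorname{loss}_m(p)\Big)\le|\Theta|\exp\Big(-(1-\epsilon)\frac\epsilon{3\delta}\sum_m\mathbb E_{\pi_m}\operatorname{loss}_m\Big).$$
Since $3\delta\ln|\Theta|/\epsilon\le\epsilon$, it follows that
$$\sum_m\operatorname{loss}_m(p)\ge(1-\epsilon)(X-3\epsilon)-\epsilon\ge X-6\epsilon.$$

Let $w_e$ be the weight of the ordinary entry of $e$, or zero if there is none. Let $O_{\rm small}$ be the set of small elements. Each of them is charged at most once per pass, so
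$$p(O_{\rm small})+\sum_{e\in V}(w_e-p_e)^+\ \ge\ X-6\epsilon\qquad\text{for all }p\in\Theta. \tag{5}$$

We next reserve room for the slots. Let $H$ contain, for each type $t$, the $N_t$ elements of that type with the smallest weights $w_e$. Scarce types carry no weight, and all other types have $N_t\le\epsilon n_t$. Hence $w(H)\le\epsilon$.

The set $U=V\setminus H$ contains a set $O'$ with the same number of elements of each type as $O_{\rm small}$. In particular, $p(O')=p(O_{\rm small})$ for every $p$. Apply Theorem 4.3 to $U$, $O'$ and $w$. Together with (5), it gives $Z'\subseteq U$ with $a(Z')=a(O')$ and
$$w(Z')\ge X-6\epsilon-w(H)-7\epsilon\ge X-14\epsilon.$$

Since $a(Z'\cup H)=a(O)$, the set $Z'\cup H$ is feasible. Its type counts, together with the ordinary entries in $Z'$, form a solution to the problem in Step 3. That step loses at most a further $\epsilon$. $\square$

### B.5 Proof of Theorem 4.1

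**Approximation ratio.** For a set of entries, consider the expected value of $f$ on the elements of its active entries. This is a submodular function of the set of entries, and the weights are its marginal gains along the list. So its value on any set of entries is at least their total weight.

Apply this to $Z$ together with all substitutes. Making the entries of $Z$ always active and adding backups can only increase the value. Hence, for some $\sigma$, the set formed in Step 4 has value at least $w(Z)$ plus the total weight of the substitutes.

By (3), a Match step in pass $j$ with weight $w$ and charge $b$ satisfies $w\ge(1-\beta_j)w+\beta_jb/P$. Adding these inequalities to Lemma B.3, we find that the output $S$ satisfies
$$\begin{aligned}
f(S)&\ge\sum_{j=1}^P\Big((1-\beta_j)(\Phi_j-\Phi_{j-1})+\frac{\beta_j}PK_j\Big)-15\epsilon\\
&=\sum_{j=1}^P\frac{\beta_j}P(\Phi_j+K_j)-15\epsilon\\
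&\ge\rho_P(\mathrm{OPT}-3\epsilon)-15\epsilon\ \ge\ (\rho_P-72\epsilon)\,\mathrm{OPT}.
\end{aligned}$$
The equality uses (1). The last line uses Lemma B.2, (1) and $\mathrm{OPT}>1/4$.

**Memory and oracle calls.** At most $T(1+\log_2(k/\epsilon))$ scales are live at any time. The number of programs is at most
$$(2T+1)^N\Big(1+(|\Theta|^s+N)(1+1/\zeta)\Big)^{3NP}\le2^{\mathrm{poly}(C/\epsilon)(\log\log k)^3}.$$
By the inequality $xy\le x^2+y^2$, this is at most $2^{\mathrm{poly}(C/\epsilon)}\,2^{(\log\log k)^6}=2^{\mathrm{poly}(C/\epsilon)}k^{o(1)}$.

The weight of an ordinary entry is at least a level other than the lowest, so it exceeds $\epsilon/k$. A branch therefore holds at most $k/\epsilon+1$ ordinary entries and $NP$ substitutes. There are at most $Tk$ backups.

An ordinary entry that is not always active has weight $\delta$, so a branch has at most $1/\delta+1$ of them. Thus $\operatorname{gain}(e)$ can be computed exactly with at most $2^{1/\delta+2}P^N=2^{\mathrm{poly}(C/\epsilon)}k^{o(1)}$ oracle calls.

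**The final step.** To implement Step 3, create $\min\{n_t,k\}-N_t$ binary variables with column $t$ for each type $t$. If this number is negative, there is no solution. The profits of these variables are the largest ordinary weights of type $t$, padded with zeros. Round the profits down to multiples of $\epsilon/k$, which loses at most $\epsilon$.

After adding bounded slack variables, we have an integer program with $C+1$ equations, bounded variables, and matrix entries in $\{-1,0,1\}$. Eisenbrand and Weismantel [8] solve such programs in time $(C+1)^{O(C^2)}$ times a polynomial in the input size. Step 4 examines at most $P^N$ sets per branch. $\square$

## C Hardness – Proofs

### C.1 Proof of Theorem 4.4

Alice and Bob hold sets $A,B\subseteq\{0,1\}^{C-2}$. Deciding with probability $2/3$ whether these sets intersect requires $\Omega(2^C)$ bits of communication [22].

For each $x\in A$, Alice streams an element with membership vector $(1,0,x)$. For each $y\in B$, Bob streams an element with membership vector $(0,1,\mathbf 1-y)$. All these elements have value $1$. One further element has value $0$ and belongs to every group. Let $k=2$ and $\ell_c=u_c=1$ for all $c$.

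The further element is feasible on its own. The only other feasible sets are the pairs with $x=y$. So a feasible set of positive value exists exactly when $A\cap B\neq\emptyset$. The players can simulate the algorithm by exchanging at most $2P$ memory states. $\square$

### C.2 Proof of Theorem 5.1

We use the following theorem [15]. Suppose that $m$ players hold sets $A_1,\dots,A_m\subseteq[M]$. They are promised that the sets are pairwise disjoint, or that they share one common index and are otherwise pairwise disjoint. Distinguishing the two cases with probability $2/3$ requires $\Omega(M/m)$ bits of communication, in any number of rounds.

Assume $\epsilon\le1/2$, and fix $\xi\le\min\{q,\epsilon/6\}$ with $1/\xi$ an integer. For large $M$, put
$$d=\lceil\xi^{-2}\ln M\rceil,\qquad K=d/\xi,\qquad m=K/\xi,\qquad k=K+m.$$

**The function.** Take $K$ red elements, and let $Q_1,\dots,Q_M$ be independent uniformly random $d$-subsets of them. For a set $Y$ of red elements, call an index $i$ *bad* if
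$$|Q_i\setminus Y|/d>1-|Y|/K+\xi.$$
By Hoeffding's inequality, this has probability at most $e^{-2\xi^2d}\le M^{-2}$. The probability that some $Y$ has $K$ bad indices is at most $2^KM^KM^{-2K}<1$. Fix sets $Q_i$ for which every $Y$ has fewer than $K=\xi m$ bad indices.

The stream starts with the red elements. Player $j$ then contributes a blue element $(i,j)$ for each $i\in A_j$. Let $\kappa=1$ if $q\ge1/2$, and $\kappa=0$ otherwise. For a set $S$ with red part $Y$, define
$$f(S)=\kappa\,\frac{|Y|}K+\frac1m\sum_{(i,j)\in S}\frac{|Q_i\setminus Y|}{d}.$$
This is an additive function plus a directed cut function, so it is nonnegative and submodular. All players know its formula.

We require $|S|\le k$ and $|Y|\ge\lfloor(1-q)K\rfloor$, and impose no other bounds. The excess ratio is at least $q$. For $q=1$, only the cardinality constraint remains.

**The gap.** Suppose that the players share an index $i$. Take its $m$ blue elements and all red elements outside $Q_i$. This set is feasible and has value $1+\kappa(1-\xi)$.

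Suppose instead that the players' sets are pairwise disjoint. A feasible set $S$ has at most $(1+\xi)m$ blue elements, and their indices are distinct. Writing $x=|Y|/K\ge1-q-\xi$, we get
$$f(S)\le\kappa x+(1+\xi)(1-x+\xi)+\xi\le\kappa x+1-x+4\xi.$$
If $\kappa=1$, this is at most $1+4\xi<(1/2+\epsilon)(2-\xi)$. If $\kappa=0$, it is at most $q+5\xi<q+\epsilon$.

For either value of $\kappa$, the value of the algorithm's output distinguishes the two cases. The players can simulate the algorithm by sending at most $Pm$ memory states, so it uses $\Omega(M/(Pm^2))$ bits. Since $n\le M+k$ and $m\le k=O(\log M)$, the theorem follows. $\square$
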